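# On the Cost of Not Knowing the Causal Direction in Domain Adaptation: Exact Rates for Parametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An intervention on the cause produces covariate shift if the feature causes the label, and target shift if the label causes the feature. Known rates for these problems assume that the learner is told which case holds. We determine the cost of not being told. Suppose the feature takes $k$ values, the label takes $k'$ values, and there are $m$ labelled source samples and $n$ unlabelled target samples. Put $N=mn/(m+n)$. For $k>k'$, the optimal average excess risk under log-loss rises by an explicit constant times $(\log N/N)^{(k-k')/2}$. For $k\le k'$, it rises by a constant. The cost is therefore $o(1/N)$ exactly when $k\ge k'+3$. When $k=k'+1$, the Bayesian mixture over the two directions has excess risk of order $1/\sqrt{N\log N}$ at every regular anti-causal problem with a shift. A likelihood-ratio test restores the rate $1/N$ while multiplying the average cost by $\sqrt2$, and no predictor restores it for less. We extend the rates to general smooth models and to several domains.

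## 1 Introduction

In unsupervised domain adaptation (UDA), a learner has labelled source data and unlabelled target data, and must predict a label $Y$ from a feature $X$ in the target domain. Schölkopf et al. (2012) explained why the causal direction matters here. If only the distribution of the cause changes, then $P(Y|X)$ carries over when $X\to Y$, and $P(X|Y)$ carries over when $Y\to X$. Wu et al. (2024) derived the excess risk of the Bayesian mixture strategy in each direction. Their Section 7 turns to an unknown direction. It compares the two rates and experiments without distribution shift, but gives no risk bound for a learner that must infer the direction.

This paper asks: **how much excess risk is added when the learner knows that the cause has shifted, but does not know which variable is the cause?**

The missing information is one bit. Without a shift it costs at most $\log2$ nats, summed over all sample sizes, because the labelled data expose a model that predicts badly. In UDA this argument fails. The two directions can fit all available data equally well and still disagree about the target labels. The evidence that separates them is that target shift confines the target feature distribution to the convex hull of the $k'$ class-conditional distributions.

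We show that the cost is governed by the codimension $k-k'$ of this hull. We find its leading constant on average and at each fixed regular anti-causal problem. We also find the exact trade-off, over all predictors, between performance in the two directions. With one spare feature value, the unknown direction costs polynomially more than all the continuous parameters together. With three, its cost is of lower order.

## 2 Related Work

**Causality and Domain Adaptation.** Our framework is that of Wu et al. (2024). For a known type of shift, finite-sample guarantees are given by Ge et al. (2024) for covariate shift and by Garg et al. (2020) for target shift. Magliacane et al. (2018) seek invariant predictors without knowing the graph, and Kostin et al. (2026) study the finite-sample value of causal invariance. Dong et al. (2025) measure the hardness of UDA by averaging over a prior, as we do. We know of no earlier rate for the cost of an unknown direction without target labels.

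**Learning the Direction.** Inferring direction from changes in distribution was studied by Tian and Pearl (2001). Bengio et al. (2020) use the speed of adaptation to labelled data, and Dhir et al. (2024) use Bayesian model selection. Vaz et al. (2019) test target shift by checking the mixture constraint, which is also the idea behind our test. Uhler et al. (2013) measure the difficulty of causal discovery by the volume of a neighbourhood of the ambiguous distributions.

**Bayes Tests and Model Selection.** The order $(\log N/N)^{c/2}$ is classical for the Bayes error of testing a sharp null of codimension $c$ (Rubin and Sethuraman, 1965; Johnson and Truax, 1978). This is the closest mathematical precedent, and we use its moderate-deviation viewpoint. Without a shift, models that are hard to tell apart predict almost alike, so these testing errors cost little. Under a shift they enter the prediction risk at full size. Our analysis must also handle a null with singular points, an unbounded loss and unbalanced samples. Our trade-off is in the spirit of Brown and Low (1996) and Yang (2005). The expansion of the Bayes factor combines Laplace's method (Clarke and Barron, 1990) with the density-ratio formula of Dickey (1971).

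## 3 Preliminaries

Logarithms are natural. We write $\mathcal S_j$ for the probability simplex on $j$ points. Densities on a simplex refer to Lebesgue measure on all coordinates but one. The Euclidean norm is $|\cdot|$, and $v_c$ is the volume of the unit ball in $\mathbb R^c$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ is eventually bounded between positive constants. The symbols $\vee$ and $\wedge$ denote maximum and minimum.

The alphabet sizes $k,k'\ge2$ are fixed. As in Wu et al. (2024), $n\to\infty$ and $m\asymp n^\alpha$ for some $\alpha>0$. We put

$$N=\frac{mn}{m+n},\qquad \lambda=\frac Nn=1-\frac Nm .$$

Given a prior, the *mixture strategy* predicts with the conditional law of the label given everything observed. It minimises the prior-averaged log-loss (Merhav and Feder, 1998).

## 4 Problem Formulation

The data $D$ consist of $m$ i.i.d. pairs from a source table $P=(P_{xy})$ and, independently, $n$ i.i.d. features from the target marginal $q$. An independent test pair $(X',Y')$ is drawn from the target. We factorise the source table in both ways:

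$$P_{xy}=p_xA_{xy}=s_yB_{xy}.$$

Here $p$ and $s$ are the marginals, $A_{xy}=P(y|x)$ and $B_{xy}=P(x|y)$.

### 4.1 Causal Settings

The direction is denoted by $H\in\{\to,\leftarrow\}$.

- **Causal learning** ($H=\,\to$). The parameter is $(p,A,q)\in\Lambda_\to=\mathcal S_k\times\mathcal S_{k'}^{\,k}\times\mathcal S_k$. The target law is $q_xA_{xy}$.
- **Anti-causal learning** ($H=\,\leftarrow$). The parameter is $(s,B,t)\in\Lambda_\leftarrow=\mathcal S_{k'}\times\mathcal S_k^{\,k'}\times\mathcal S_{k'}$. The target law is $t_yB_{xy}$, so that $q=Bt$.

These are the covariate shift and target shift cases of Wu et al. (2024), with unrestricted mechanisms. Section 7 treats restricted families. The excess risk of a predictor $b$ at a parameter $\theta$ is

$$\mathcal R(b;\theta)=\mathbb E_\theta\log\frac{\mathbb P_\theta(Y'|X')}{b(Y'|X',D)} .$$

### 4.2 Priors

**Assumption 1 (Proper Prior).** The direction $\to$ has probability $\rho\in(0,1)$. Given $H=h$, the parameter $\Theta$ has a density that is continuous and positive on the compact set $\Lambda_h$.

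Uniform priors are an example. We identify interior parameters with pairs $(P,q)$ or $(P,t)$, and write $\omega_\to(P,q)$ and $\omega_\leftarrow(P,t)$ for the prior densities in these coordinates. Let $Q_h$ be the mixture strategy that is told $H=h$, and let $Q$ be the one that is not told.

**Remark.** Every anti-causal problem $(P,t)$ has a causal *twin* $(P,Bt)$ under which $(D,X')$ has the same law. For positive $P$, the twins have different target conditionals unless $t=s$. The worst-case excess risk therefore never tends to zero, and we study average and pointwise risks.

## 5 Main Results

Write $c=k-k'$. Table 1 gives an informal summary. Its entries should be compared with $1/N$, the rate available at a fixed regular problem when the direction is known.

| Alphabets | Optimal added risk, on average | Added risk of $Q$ at a fixed shifted anti-causal problem |
|---|---|---|
| $k\le k'$ | constant | not treated |
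| $k=k'+1$ | $\sqrt{\log N/N}$ | $1/\sqrt{N\log N}$ |
| $k=k'+2$ | $\log N/N$ | $1/N$ |
| $k\ge k'+3$ | $(\log N/N)^{c/2}$ | $(\log N)^{c/2-1}N^{-c/2}$ |

*Table 1: Order of the excess risk added by not knowing the direction.*

The proofs are in the Appendix.

### 5.1 Information-theoretic Characterization

Define the regret of $b$ in direction $h$, and the cost of the unknown direction, by

$$\mathcal G_h(b)=\mathbb E\big[\mathcal R(b;\Theta)-\mathcal R(Q_h;\Theta)\,\big|\,H=h\big],\qquad
\Delta=\min_b\big\{\rho\,\mathcal G_\to(b)+(1-\rho)\,\mathcal G_\leftarrow(b)\big\}.$$

Thus $\Delta$ is the difference between the best average risks without and with knowledge of $H$. The following identity is standard.

**Lemma 1.** We have $\mathcal G_h(b)=\mathbb E[\mathrm{KL}(Q_h(\cdot|X',D)\,\|\,b(\cdot|X',D))\mid H=h]$. The minimum defining $\Delta$ is attained by $Q$, and $\Delta=I(Y';H\mid D,X')$.

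**Remark.** In semi-supervised learning, the test pair is one more source sample. The chain rule then bounds the sum of $\Delta$ over all $m$ by $\log 2$, for any models and any $n$. Theorem 2 shows that no such bound holds under a shift.

### 5.2 Excess Risk on Average

Let $k>k'$. Call $(P,t)$ *regular* if all its entries are positive and $P$ has rank $k'$. Almost every pair is regular. For a regular pair put

$$\bar q=Bt,\qquad r_y=\frac{t_y}{s_y},\qquad g_{xy}=\frac{t_yB_{xy}}{\bar q_x},\qquad
\kappa=\sum_{x,y}\bar q_xA_{xy}\log\frac{A_{xy}}{g_{xy}} .$$

The number $\kappa$ is the loss from using the anti-causal prediction $g$ on the causal twin. It is positive exactly when $t\ne s$.

Let $V$ be a $k\times c$ matrix whose columns are an orthonormal basis of $\ker B^{\mathsf T}$, and set

$$\gamma_x=\lambda\bar q_x+(1-\lambda)\sum_yP_{xy}r_y^2,\qquad \Omega=V^{\mathsf T}\operatorname{diag}(\gamma)V .$$

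The matrix $\Omega/N$ is the covariance of the sampling noise across the hull. Finally, define

$$\Psi(P,t)=v_c\,\omega_\to(P,\bar q)\,\kappa\,\sqrt{\det(B^{\mathsf T}B)\det\Omega},\qquad \mathcal K=\int\Psi\,dP\,dt .$$

The constant $\mathcal K$ is finite, positive and continuous in $\lambda\in[0,1]$.

**Theorem 2 (Cost of the Unknown Direction).** Suppose Assumption 1 holds.

- If $k\le k'$, then $\Delta\asymp1$.
- If $k>k'$, then
$$\Delta\sim\rho\,\mathcal K\Big(\frac{c\log N}{N}\Big)^{c/2}.$$

In particular, $\Delta=o(1/N)$ if and only if $k\ge k'+3$.

The constant does not involve $\omega_\leftarrow$. To first order, the whole cost falls on causal problems whose target marginal happens to lie near the hull.

### 5.3 Excess Risk at a Fixed Problem

The causal problems that produce $\Delta$ form a shrinking set. One might therefore expect $Q$ to keep the rate $1/N$ at each fixed problem. This fails in the anti-causal direction.

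**Theorem 3 (Pointwise Risk of the Mixture Strategy).** Suppose Assumption 1 holds and $k>k'$.

- (Causal learning) If $P$ is positive and $q\notin B\mathcal S_{k'}$, then $\mathcal R(Q;\theta)-\mathcal R(Q_\to;\theta)=O(e^{-\delta N})$ for some $\delta>0$.
- (Anti-causal learning) If $\theta=(P,t)$ is regular, then $\mathcal R(Q_\leftarrow;\theta)=O(1/N)$ and
$$\mathcal R(Q;\theta)-\mathcal R(Q_\leftarrow;\theta)=\left(\frac{\rho\,\Psi(\theta)}{(1-\rho)\,\omega_\leftarrow(\theta)}+o(1)\right)\frac1{\log N}\Big(\frac{c\log N}{N}\Big)^{c/2}.$$

For $k=k'+1$ and $t\neq s$, this gives $\mathcal R(Q;\theta)\asymp1/\sqrt{N\log N}$ under every prior allowed by Assumption 1. The loss comes from rare samples on which the posterior gives substantial weight to the wrong direction.

### 5.4 The Trade-off between the Two Directions

Let $\hat P$ and $\hat q$ be the empirical distributions, and put

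$$\ell(P,q)=m\,\mathrm{KL}(\hat P\|P)+n\,\mathrm{KL}(\hat q\|q),\qquad T=\min_{\Lambda_\leftarrow}\ell(P,Bt).$$

For $a>0$, let $b_a$ predict with $Q_\leftarrow$ if $T\le a\log N+\sqrt{\log N}$, and with $Q_\to$ otherwise.

**Theorem 4 (Optimal Trade-off).** Suppose Assumption 1 holds, $k>k'$ and $a>0$.

1. Uniformly over anti-causal $\theta$, we have $\mathcal R(b_a;\theta)=\mathcal R(Q_\leftarrow;\theta)+o(N^{-a})$. Moreover,
$$\mathcal G_\to(b_a)\sim\mathcal K\Big(\frac{2a\log N}{N}\Big)^{c/2}.$$
2. Let $b$ be any sequence of predictors. Suppose that $\mathcal G_\leftarrow(b)\le N^{-a+o(1)}$, or that $\mathcal R(b;\theta)\le N^{-a+o(1)}$ for almost every anti-causal $\theta$. Then
$$\mathcal G_\to(b)\ge(1-o(1))\,\mathcal K\Big(\frac{2a\log N}{N}\Big)^{c/2}.$$

Taking $a=c/2$ and $a=1$ gives the following consequence of Theorems 2–4.

**Corollary 5.** If $k\ge k'+2$, then $b_{c/2}$ has average regret $(1+o(1))\Delta$ and adds $o(1/N)$ risk at every anti-causal problem. If $k=k'+1$, every predictor with risk $O(1/N)$ at almost every anti-causal problem has average regret at least $(\sqrt2-o(1))\Delta$. The predictor $b_1$ attains this bound.

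## 6 A Toy Example

We borrow a table from Wu et al. (2024). Take $s=(0.5,0.5)$ and the class-conditional distributions

$$B_{\cdot0}=(0.05,\,0.6,\,0.25,\,0.1),\qquad B_{\cdot1}=(0.05,\,0.3,\,0.25,\,0.4).$$

Let $t=(0.3,0.7)$, so that $\bar q=(0.05,0.39,0.25,0.31)$. The twins assign the following probabilities to $Y=1$.

| $x$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| causal | $1/2$ | $1/3$ | $1/2$ | $4/5$ |
| anti-causal | $7/10$ | $7/13$ | $7/10$ | $28/31$ |

Here $\kappa\approx0.074$ and $c=2$. With unrestricted mechanisms, $Q$ keeps the rate $1/N$ at this anti-causal problem, with a larger constant.

Now merge the feature values 1 and 3. They have the same likelihood ratio, so no information about the label is lost. But $c$ becomes 1, and the mixture strategy on the smaller table has risk of order $1/\sqrt{N\log N}$. A distinction that is irrelevant to the label can thus be needed to learn the direction.

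## 7 Extensions to General Models and Several Domains

Now let the data consist of finitely many independent i.i.d. samples on finite alphabets, each of size $\asymp N$. One of them is the unlabelled target sample. Let the vector $\mu$ list their distributions.

For each direction $h$, take any prior on a compact parameter set. Suppose that $\mu$ and the target law depend continuously on the parameter and have positive entries. Let $\mathcal M_h$ be the set of possible values of $\mu$.

**Assumption 2.** There are a point $\mu^0$ and integers $d_0,d_\to,d_\leftarrow$ with the following properties.

- **Condition 1.** There are smooth submanifolds $\mathcal I$, $\mathcal N_\to$ and $\mathcal N_\leftarrow$ through $\mu^0$, of dimensions $d_0$, $d_\to$ and $d_\leftarrow$, with $\mathcal I\subset\mathcal N_\to\cap\mathcal N_\leftarrow$. Given $H=h$, the law of $\mu$ dominates a positive multiple of the volume on $\mathcal N_h$.
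- **Condition 2.** The sets of target laws compatible with $\mu^0$ in the two directions have disjoint convex hulls.
- **Condition 3.** Given $H=h$, the probability that $\mu$ lies within distance $u$ of the other model is $O(u^{d_h-d_0})$.

Conditions 1 and 3 describe two smooth models that meet without tangency in dimension $d_0$. Condition 2 says that they disagree about the target somewhere on the intersection.

**Theorem 6 (General Models).** Under Assumption 2, put $c=(d_\to\vee d_\leftarrow)-d_0$. Then

$$\Delta\asymp\begin{cases}(\log N/N)^{c/2},& d_\to\ne d_\leftarrow,\\ N^{-c/2},& d_\to=d_\leftarrow .\end{cases}$$

We apply this to $S\ge1$ labelled and $U\ge1$ unlabelled domains. They share one mechanism, and each has its own distribution of the cause.

**Corollary 7 (Several Domains).** Restrict all cause and mechanism probabilities to be at least $\eta$, where $0<\eta<1/(k\vee k')$. Take continuous positive prior densities on these parameter sets, and put

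$$c=(S-1)\big((k\vee k')-1\big)+U\,(k-k')_+ .$$

Then $\Delta\asymp(\log N/N)^{c/2}$ if $k\ne k'$, and $\Delta\asymp N^{-c/2}$ if $k=k'$.

For two binary variables, the cost is $N^{-(S-1)/2}$. Four labelled domains are then needed to make it $o(1/N)$, and further unlabelled domains do not change the rate.

## 8 Conclusions

We have determined the cost of an unknown causal direction in UDA. Its exponent is half the number of constraints that target shift places on the unlabelled data. With a single constraint, averaging over the directions loses the parametric rate, and recovering it costs a factor $\sqrt2$ on average. Our results assume fixed finite alphabets, no confounding and an intervention on the cause alone. Growing alphabets and the effect of a few target labels remain open.

## Appendix: Proofs

Put $L=\log N$, $\varepsilon=\sqrt{L/N}$ and $d=kk'+k-2$. The constants $C,\delta>0$ may change from line to line. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$. Passing to subsequences, we may assume that $\lambda$ converges.

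We write $\ell(\theta)$ for $\ell$ at the pair $(P,q)$ generated by $\theta$. The likelihood is proportional to $e^{-\ell(\theta)}$. Let $M_h=\int e^{-\ell}\omega_h$ and $\ell_h=\min_{\Lambda_h}\ell$, so that $\ell_\to=0$ and $\ell_\leftarrow=T$. Let $Q_h(x,y|D)$ be the predictive law of the test pair.

### A.1 Basic Estimates

**Lemma 8.**

(a) For every $\theta$ and $u\ge1$, we have $\mathbb P_\theta(\ell(\theta)>u)\le u^de^{1-u}$.

(b) For all data, $N^{-C}e^{-\ell_h}\le M_h\le e^{-\ell_h}$ and $Q_h(x,y|D)\ge N^{-C}$. Given $H=h$, the posterior mass of $\{\ell>\ell_h+L^2\}$ is negligible.

**Proof.** Agrawal (2020) proves that the empirical law $\hat\mu$ of $j$ draws from a law $\mu$ on $i$ points satisfies $\mathbb E\,e^{\beta j\,\mathrm{KL}(\hat\mu\|\mu)}\le(1-\beta)^{-(i-1)}$ for $0\le\beta<1$. Apply this to both samples with $\beta=1-1/u$. Markov's inequality gives (a).

For (b), let $\hat\theta$ minimise $\ell$ on $\Lambda_h$ and put $u=1/(2(m+n))$. Consider the parameters $(1-u)\hat\theta+u\theta'$, where all coordinates of $\theta'\in\Lambda_h$ are at least $1/(2(k\vee k'))$. They have prior mass at least $N^{-C}$, and their target probabilities are at least $N^{-C}$. Their likelihood is at least $(1-u)^{2(m+n)}\ge1/4$ times the maximum. This gives the bounds on $M_h$ and $Q_h$. The posterior mass in question is then at most $N^Ce^{-L^2}$. ∎

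In particular, the log-ratios between $Q_\to$, $Q_\leftarrow$ and $Q$ are always $O(L)$.

We next introduce coordinates adapted to the hull. Let $k>k'$ and let $P$ be positive of rank $k'$. Put $\tilde V=(I-p\mathbf 1^{\mathsf T})V$, so that $\mathbf 1^{\mathsf T}\tilde V=0$ and $V^{\mathsf T}\tilde V=I$. Every $q$ has a unique representation

$$q=Bt+\tilde Vz,\qquad \mathbf 1^{\mathsf T}t=1,\quad z=V^{\mathsf T}q,\qquad\text{and}\qquad dq=\sqrt{\det B^{\mathsf T}B}\;dt\,dz. \tag{1}$$

The Jacobian equals $|\det[B\ \tilde V]|=|\det[B\ V]|$, and it is at most 1. Here $t$ may have negative entries. Gram–Schmidt orthogonalisation makes $V$ a smooth function of $P$ wherever a fixed $k'\times k'$ minor is nonzero.

Let $s_*=\min_ys_y$ and let $\sigma$ be the least singular value of $B$. If an anti-causal parameter $(s',B',t')$ satisfies $|P'-P|+|B't'-q|\le u$, then

$$|B'-B|+|z|\le Cu/s_*,\qquad |t'-t|\le Cu/(s_*\sigma). \tag{2}$$

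Indeed, $s_y(B'_{\cdot y}-B_{\cdot y})=(s_y-s'_y)B'_{\cdot y}+P'_{\cdot y}-P_{\cdot y}$ bounds $B'-B$, and hence $q-Bt'$. The rest follows from $z=V^{\mathsf T}(q-Bt')$ and $B(t-t')=q-Bt'-\tilde Vz$.

**Lemma 9.** In the coordinates (1), suppose that $\sigma$ and all entries of $P$ and $t$ are at least $\eta\ge N^{-1/10}$. If $\ell(P,q)\le L^2$ and $T\le L^2$, then

$$\frac{q_x}{\bar q_x},\qquad\frac{Q_\to(x,y|D)}{\bar q_xA_{xy}},\qquad\frac{Q_\leftarrow(x,y|D)}{\bar q_xg_{xy}}$$

all equal $1+O(\eta^{-3}L/\sqrt N)$, uniformly.

**Proof.** By Lemma 8(b), both posteriors are carried by $\{\ell\le2L^2\}$ up to negligible mass. By Pinsker's inequality, every parameter in this set generates a pair within $CL/\sqrt N$ of $(P,q)$. Apply (2), and note that $s_*$, $B_{xy}$ and $\bar q_x$ are at least $\eta$. The stated relative errors then hold for the target law of each such parameter, and so for the posterior averages. ∎

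### A.2 Mixture Asymptotics

**Lemma 10.** Write $\hat q=\hat B\hat t+\tilde V\hat z$ as in (1), and evaluate $B,\bar q,\Omega$ and the priors at $(\hat P,\hat t)$. Suppose $(\hat P,\hat t)$ stays in a compact set of regular pairs and $|\hat z|=O(L/\sqrt N)$. Put $F=\frac N2\hat z^{\mathsf T}\Omega^{-1}\hat z$. Then, uniformly:

(a) $T=F+o(1)$.

(b) $\displaystyle\frac{M_\to}{M_\leftarrow}\sim\frac{\omega_\to(\hat P,\bar q)}{\omega_\leftarrow(\hat P,\hat t)}\sqrt{\det(B^{\mathsf T}B)\det\Omega}\,\Big(\frac{2\pi}N\Big)^{c/2}e^F.$

(c) The anti-causal posterior mean of $\ell$ is $O(1+T)$.

**Proof.** We drop the hats and use $(P',q')$ as the variable. Choose linear coordinates $\xi\in\mathbb R^d$ for $(P'-P,q'-q)$ with

$$|\xi|^2=m\sum_{x,y}\frac{(P'_{xy}-P_{xy})^2}{P_{xy}}+n\sum_x\frac{(q'_x-q_x)^2}{\bar q_x}.$$

On the ball $|\xi|\le C_1L$, Taylor's theorem gives $\ell=|\xi|^2/2+O(L^3/\sqrt N)$. By convexity, $\ell\ge C_1^2L^2/3$ outside it. Since $F=O(L^2)$, a large $C_1$ makes the outside contributions to the integrals of $e^{-\ell}$ and $\ell e^{-\ell}$ a negligible multiple of $e^{-F}$.

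On the ball, write $q'=B't'+\tilde Vz'$ with $\tilde V$ held fixed. The anti-causal model is the set $\{z'=0\}$. Multiplying by $V^{\mathsf T}$ and using $V^{\mathsf T}P=0$ gives the exact identity

$$z'=z+V^{\mathsf T}(q'-q)-V^{\mathsf T}(P'-P)r',\qquad r'_y=t'_y/s'_y .$$

We have $r'=r+O(L/\sqrt N)$ and $\nabla_\xi r'=O(N^{-1/2})$. Hence

$$\sqrt Nz'=\sqrt Nz+\Phi\xi+e(\xi),\qquad \Phi\xi=\sqrt N\,V^{\mathsf T}\big(q'-q-(P'-P)r\big),$$

where $|e|+|\nabla e|=O(L^2/\sqrt N)$.

For standard Gaussian $\xi$, the arrays $\sqrt m(P'-P)$ and $\sqrt n(q'-q)$ are independent, with the multinomial covariances of $P$ and $\bar q$. The rank-one parts of these covariances drop out because $V^{\mathsf T}Pr=V^{\mathsf T}\bar q=0$. Therefore $\Phi\Phi^{\mathsf T}=\Omega$.

Substitute $\tilde\xi=\xi+\Phi^{\mathsf T}\Omega^{-1}e(\xi)$. This is a diffeomorphism onto its image with Jacobian $1+o(1)$, and

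$$\ell=|\tilde\xi|^2/2+o(1),\qquad \sqrt Nz'=\sqrt Nz+\Phi\tilde\xi .$$

The anti-causal model is now an affine subspace at distance $\sqrt{2F}$ from the origin, which proves (a).

On the ball the priors are constant up to a factor $1+o(1)$, and $dP'dq'=(1+o(1))\sqrt{\det B^{\mathsf T}B}\,dP'dt'dz'$. Thus $M_\leftarrow/M_\to$ is asymptotic to $\omega_\leftarrow/(\omega_\to\sqrt{\det B^{\mathsf T}B})$ times the density at 0 of the Gaussian law with mean $z$ and covariance $\Omega/N$. This is (b).

Likewise, the anti-causal posterior density on the ball is $1+o(1)$ times that of a standard Gaussian conditioned on the affine subspace. This gives (c). ∎

### A.3 Proof of Lemma 1

Given $H=h$, $D$ and $X'$, the label $Y'$ has law $Q_h$. So $\mathcal G_h(b)=\mathbb E[\log(Q_h/b)\mid H=h]$ is the stated expected divergence. Averaging over $H$ gives

$$\mathbb E\log\frac{Q_H}{Q}+\mathbb E\log\frac Qb=I(Y';H\mid D,X')+\mathbb E\,\mathrm{KL}(Q\|b),$$

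which is minimised by $b=Q$. ∎

### A.4 Proof of Theorem 4

**Integrability.** Under the causal prior, the density of $q$ given $P$ is bounded. Also $s_y\ge\prod_x(p_xA_{xy})^{1/k}$ and $c+1<k$, so comparison with the uniform prior gives

$$\mathbb E\big[s_*^{-(c+1)}\mid H=\,\to\big]<\infty. \tag{3}$$

The bound $\kappa\le-\log\min t_y-\log\min P_{xy}$ shows that $\kappa$ has all moments when $t$ is uniform. By Hölder's inequality, $(1+\kappa)s_*^{-c}$ is integrable. Since $\gamma_x\le1/s_*$, it follows that $\mathcal K$ is finite and continuous in $\lambda$. It is positive because $\kappa>0$ almost everywhere.

**Part 1, anti-causal risk.** Put $\tau=aL+\sqrt L$. For anti-causal $\theta$ we have $T\le\ell(\theta)$. By Lemma 8, the risks of $b_a$ and $Q_\leftarrow$ differ by at most $CL\tau^de^{-\tau}=o(N^{-a})$.

**Part 1, upper bound on the causal regret.** By Lemma 1,

$$\mathcal G_\to(b_a)=\mathbb E\big[\mathbf 1\{T\le\tau\}\,\mathrm{KL}(Q_\to\|Q_\leftarrow)\mid H=\,\to\big].$$

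The divergence is $O(L)$, so Lemma 8(a) lets us discard the event $\ell(P,q)>(c+1)L$ at cost $o(\varepsilon^c)$. Use the coordinates (1) with $z=\varepsilon\zeta$. By Pinsker's inequality and (2), the remaining event is empty unless

$$|\zeta|\le C/s_*,\qquad \operatorname{dist}(t,\mathcal S_{k'})\le C\varepsilon/(s_*\sigma). \tag{4}$$

Put $\eta=N^{-1/10}$. We divide the parameters satisfying (4) into three groups.

*(i) Either $\sigma<\eta$ or $\min P_{xy}<\eta$.* Then $\det(P^{\mathsf T}P)\prod P_{xy}\le C\eta$. The left side is a nonzero polynomial in $(p,A)$. On a convex body, a nonzero polynomial $f$ satisfies $\operatorname{vol}\{|f|\le u\}=O(u^{1/\deg f})$ (Carbery and Wright, 2001). So these sources have prior probability $O(N^{-\delta})$.

For each such source, (4) confines $q$ to a $C\varepsilon/s_*$-neighbourhood of an affine subspace of codimension $c$. Its volume in the simplex is $O((\varepsilon/s_*)^c)$. By (3) and Hölder's inequality, this group contributes $O(L\varepsilon^cN^{-\delta})$.

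*(ii) Case (i) fails, but $\min t_y<\eta$.* By (4), $t$ lies within $O(\eta)$ of the boundary of the simplex. By (1) and (3), this group contributes $O(L\varepsilon^c\eta)$.

*(iii) All other parameters.* Lemma 9 gives, uniformly,

$$\sum_xq_x\,\mathrm{KL}\big(Q_\to(\cdot|x,D)\,\|\,Q_\leftarrow(\cdot|x,D)\big)\le\kappa+o(1+\kappa).$$

Combining the three groups,

$$\frac{\mathcal G_\to(b_a)}{\varepsilon^c}\le\int_{t\in\mathcal S_{k'},\,|\zeta|\le C/s_*}\omega_\to(P,q)\sqrt{\det B^{\mathsf T}B}\,\big(\kappa+o(1+\kappa)\big)\,\mathbb P_{P,q}(T\le\tau)\,dP\,dt\,d\zeta+o(1),$$

where the integrand is zero if $q\notin\mathcal S_k$.

Fix a regular $(P,t)$ and $\zeta$. Then $\hat z=\varepsilon\zeta+O_{\mathbb P}(N^{-1/2})$, so Lemma 10(a) gives $T/L\to\frac12\zeta^{\mathsf T}\Omega^{-1}\zeta$ in probability. Hence $\mathbb P_{P,q}(T\le\tau)\to0$ outside the ellipsoid $\zeta^{\mathsf T}\Omega^{-1}\zeta\le2a$, whose volume is $v_c(2a)^{c/2}\sqrt{\det\Omega}$. Dominated convergence applies because $(1+\kappa)s_*^{-c}$ is integrable. It yields

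$$\mathcal G_\to(b_a)\le(1+o(1))\,\mathcal K\,(2a)^{c/2}\varepsilon^c .$$

The matching lower bound follows from Part 2, since $\mathcal G_\leftarrow(b_a)=o(N^{-a})$.

**Part 2.** Fix $0<a''<a'<a$ and $\delta>0$. Fix also a compact set $\mathcal O$ of regular pairs on which the top $k'\times k'$ minor of $P$ is nonzero. Such sets exhaust almost all pairs. For $\theta=(P,t)\in\mathcal O$, define the event

$$\mathcal E_\theta=\Big\{\max_{x,y}|b(y|x,D)-g_{xy}|>\delta\Big\}.$$

Under either hypothesis,

$$N^{a'}\,\mathbb P_\theta(\mathcal E_\theta)\to0\quad\text{in Lebesgue measure on }\mathcal O. \tag{5}$$

Under the pointwise hypothesis, this follows from Pinsker's and Markov's inequalities. Under the hypothesis on $\mathcal G_\leftarrow$, the same inequalities and Lemma 1 control the distance from $b$ to $Q_\leftarrow$. By Lemmas 8 and 9, $Q_\leftarrow$ is within $\delta/2$ of $g$ except with negligible probability.

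For $\zeta^{\mathsf T}\Omega^{-1}\zeta\le2a''$, put $f=V\Omega^{-1}\zeta$ and define a causal parameter by

$$P^1_{xy}=P_{xy}\big(1-\varepsilon(1-\lambda)r_yf_x\big),\qquad q^1_x=\bar q_x(1+\varepsilon\lambda f_x).$$

Since $B^{\mathsf T}f=0$, these are probability distributions for large $N$, and $P^1$ has label marginal $s$. Direct calculation gives $q^1-B^1t=\varepsilon\operatorname{diag}(\gamma)f$.

Let $(t^1,z^1)$ be the coordinates (1) of $q^1$ relative to $P^1$. Then $z^1/\varepsilon=V(P^1)^{\mathsf T}\operatorname{diag}(\gamma)V\Omega^{-1}\zeta$. So the map $(P,t,\zeta)\mapsto(P^1,t^1,z^1/\varepsilon)$ differs from the identity by $O(\varepsilon)$ in $C^1$ norm, on a neighbourhood of its compact domain. It is therefore injective for large $N$, and

$$dP^1dq^1=(1+o(1))\,\varepsilon^c\sqrt{\det B^{\mathsf T}B}\;dP\,dt\,d\zeta .$$

Under $(P^1,q^1)$, the log-likelihood ratio of the data against $\theta$ has variance $O(L)$ and mean

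$$m\,\mathrm{KL}(P^1\|P)+n\,\mathrm{KL}(q^1\|\bar q)=\Big(\tfrac12\textstyle\sum_x\gamma_xf_x^2+o(1)\Big)L\le(a''+o(1))L .$$

Chebyshev's inequality and a change of measure give

$$\mathbb P_{P^1,q^1}(\mathcal E_\theta)\le N^{a'}\mathbb P_\theta(\mathcal E_\theta)+O(1/L).$$

By Lemma 8, $Q_\to(y|x,D)\to A_{xy}$ in probability under $(P^1,q^1)$, uniformly. By (5), for all $\theta$ outside a subset of $\mathcal O$ of vanishing measure, the expected value of $\mathrm{KL}(Q_\to\|b)$ at $(P^1,q^1)$ is at least $\kappa-C\delta-o(1)$. Here $C$ depends only on $\mathcal O$. Elsewhere this divergence is nonnegative.

Integrate over $(P,t,\zeta)$. Then let $\delta\downarrow0$ and $a''\uparrow a$, and let $\mathcal O$ increase. This gives $\mathcal G_\to(b)\ge(1-o(1))\mathcal K(2a)^{c/2}\varepsilon^c$. ∎

### A.5 Proof of Theorem 2

**The case $k>k'$.** Theorem 4(1) with $a=c/2$ gives $\Delta\le(1+o(1))\rho\mathcal Kc^{c/2}\varepsilon^c$. In particular, $\mathcal G_\leftarrow(Q)\le\Delta/(1-\rho)\le N^{-c/2+o(1)}$. Theorem 4(2) then gives the matching lower bound on $\rho\,\mathcal G_\to(Q)\le\Delta$.

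**The case $k\le k'$.** Lemma 1 gives $\Delta\le\log2$. With Pinsker's inequality, it also gives

$$\Delta\ge\frac14\sum_{D,x}\min_h\mathbb P(H=h,D,X'=x)\,\big\|Q_\to(\cdot|x,D)-Q_\leftarrow(\cdot|x,D)\big\|_1^2 . \tag{6}$$

Choose a positive $P^0$ of rank $k$ and a positive $t^0$ with $q^0=B^0t^0\ne p^0$. The causal target law $(q^0_xA^0_{xy})$ is not in the compact convex set

$$\big\{(t_yB^0_{xy}):t\in\mathcal S_{k'}\big\}. \tag{7}$$

Otherwise $q^0_x/p^0_x=t_y/s^0_y$ for all $x,y$, which forces $q^0=p^0$.

The map $(P,t)\mapsto(P,Bt)$ is a submersion at $(P^0,t^0)$. So, in both directions, the law of $(P,q)$ dominates a multiple of Lebesgue measure on a small ball around $(P^0,q^0)$. Consider the data sets with $\ell(P,q)\le L^2$ for some pair in this ball. By Lemma 8(a), the sum of $\min_h\mathbb P(H=h,D)$ over them is bounded below.

On these data sets, Lemma 8(b) shows that $Q_\to(x,y|D)$ is close to $q^0_xA^0_{xy}$ and that $Q_\leftarrow(x,y|D)$ is close to the set (7). Both have feature marginal close to $q^0$. For a small enough ball, their conditionals therefore differ by a constant at some $x$. Now (6) gives $\liminf\Delta>0$. ∎

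### A.6 Proof of Theorem 3

**Causal learning.** The pair $(P,q)$ has positive distance from the compact set of anti-causal pairs. By Hoeffding's and Pinsker's inequalities, $T\ge\delta N$ except with exponentially small probability. On this event, Lemma 8(b) bounds the posterior probability of $\leftarrow$ given $(D,X')$ by $N^Ce^{-\delta N}$. The same kind of bound follows for $|\log(Q_\to/Q)|$. Off this event the log-ratio is $O(L)$.

**Anti-causal learning.** By Lemma 8, we may restrict to the event $\ell(\theta)\le L^2$ at negligible cost. On this event Lemma 9 applies with constant $\eta$, and Lemma 10 applies as well.

By (2) and Pinsker's inequality, every anti-causal $\theta'$ satisfies

$$|t'_yB'_{xy}-t_yB_{xy}|^2\le C\big(\ell(\theta')+\ell(\theta)\big)/N .$$

Average over the posterior, using Lemma 10(c) and $T\le\ell(\theta)$. This gives $|Q_\leftarrow(y|x,D)-g_{xy}|^2\le C(1+\ell(\theta))/N$. The KL divergence is at most the $\chi^2$ divergence, and $\mathbb E_\theta\ell(\theta)=O(1)$. Hence $\mathcal R(Q_\leftarrow;\theta)=O(1/N)$.

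*Reduction to the posterior odds.* Let $W=\rho M_\to/((1-\rho)M_\leftarrow)$. By Lemma 9, also conditioning on $X'$ multiplies these odds by $1+O(L/\sqrt N)$. Put $\nu_{xy}=A_{xy}/g_{xy}$. Given $D$, the expected value of $\log(Q_\leftarrow/Q)$ is

$$\phi(W)+O\Big(\frac{L}{\sqrt N}(W\wedge1)\Big),\qquad \phi(w)=\sum_{x,y}\bar q_xg_{xy}\log\frac{1+w}{1+w\nu_{xy}} . \tag{8}$$

The function $\phi$ is the conditional divergence from $g$ to $(g+wA)/(1+w)$. So it is nonnegative, nondecreasing, bounded and $O(w^2)$. Integration by parts gives

$$\int_0^\infty\frac{\nu\log(1+w)-\log(1+\nu w)}{w^2}\,dw=\nu\log\nu .$$

Since $\sum_yg_{xy}\nu_{xy}=1$, it follows that

$$\int_0^\infty\phi(w)\,w^{-2}\,dw=\kappa. \tag{9}$$

*The law of the odds.* Let $Z=\sqrt N\,\Omega^{-1/2}V^{\mathsf T}(\hat q-\hat Pr)$, with $V$, $\Omega$ and $r$ evaluated at $\theta$. This vector has mean zero and identity covariance. Since $V(\hat P)^{\mathsf T}\hat P=0$,

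$$\hat z=V(\hat P)^{\mathsf T}(\hat q-\hat Pr)=V^{\mathsf T}(\hat q-\hat Pr)+O(L^2/N).$$

Lemma 10(b) therefore gives, uniformly on our event,

$$W\sim\beta N^{-c/2}e^{|Z|^2/2},\qquad
\beta=\frac{\rho\,\omega_\to(P,\bar q)}{(1-\rho)\,\omega_\leftarrow(\theta)}(2\pi)^{c/2}\sqrt{\det(B^{\mathsf T}B)\det\Omega}.$$

By Stirling's formula, each value of $(\hat P,\hat q)$ in this event has probability $1+o(1)$ times the mass of its lattice cell under the Gaussian law with the same mean and covariance. Across a cell, $|Z|^2$ varies by $o(1)$. The Gaussian mass outside these cells is negligible.

Let $G$ have the Gamma distribution with shape $c/2$ and scale 1, and let $\psi\ge0$ be bounded and nondecreasing. For each $\delta>0$ and large $N$, the expectation of $\psi(W)$ then lies, up to negligible terms, between the two numbers

$$(1\pm\delta)\,\mathbb E\,\psi\big((1\pm\delta)\beta N^{-c/2}e^G\big).$$

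For $\psi(w)=w\wedge1$, these numbers are $O(\varepsilon^c)$. So the error term in (8) has expectation $o(\varepsilon^c/L)$.

For $\psi=\phi$, the event $G\le cL/8$ contributes $O(N^{-3c/4})$. On its complement, substitute $w=\beta N^{-c/2}e^G$ to obtain

$$\frac{\beta N^{-c/2}}{\Gamma(c/2)}\int_{\beta N^{-3c/8}}^\infty\frac{\phi(w)}{w^2}\Big(\frac{cL}2+\log\frac w\beta\Big)^{c/2-1}dw .$$

On this range, the last factor is at most $CL^{c/2-1}(1+|\log w|)^{c/2}$. By dominated convergence and (9), the expression equals

$$\frac{\beta\kappa+o(1)}{\Gamma(c/2)}\,N^{-c/2}\Big(\frac{cL}{2}\Big)^{c/2-1}.$$

Finally, $(2\pi)^{c/2}(c/2)^{c/2-1}/\Gamma(c/2)=c^{c/2}v_c$. Letting $\delta\downarrow0$ proves the formula. ∎

### A.7 Proof of Theorem 6

Name the directions $+$ and $-$ so that $d_+\ge d_-$. Let $\hat\mu$ be the empirical version of $\mu$.

**Upper bound.** All predictive probabilities are bounded below. Using the predictor $Q_{\hat H}$ shows that $\Delta\le C\,\mathbb P(\hat H\ne H)$ for every test $\hat H$.

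If $d_+>d_-$, choose $-$ exactly when $\operatorname{dist}(\hat\mu,\mathcal M_-)\le C_1\varepsilon$. For large $C_1$, Hoeffding's inequality gives $|\hat\mu-\mu|\le C_1\varepsilon$ except with probability $O(N^{-c})$. On this event, an error requires $H=+$ and $\operatorname{dist}(\mu,\mathcal M_-)\le2C_1\varepsilon$. By Condition 3, this has probability $O(\varepsilon^c)$.

If $d_+=d_-$, choose the model nearer to $\hat\mu$. Let $u$ be the distance from $\mu$ to the wrong model. An error requires $|\hat\mu-\mu|\ge u/2$, which has conditional probability at most $Ce^{-\delta Nu^2}$. By Condition 3, the expectation of this bound is $O(N^{-c/2})$.

**Lower bound.** Let $d$ now be the dimension of the product of simplices containing $\mu$. Put $u=\delta\varepsilon$ with small $\delta$ if $d_+>d_-$, and $u=N^{-1/2}$ otherwise. Take the points of $\mathcal N_+$ within distance $u$ of a small fixed neighbourhood of $\mu^0$ in $\mathcal I$. Let $\mathcal T$ be the set of possible values of $\hat\mu$ within $N^{-1/2}$ of one of these points. The lattice has spacing of order $1/N$, so

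$$|\mathcal T|\ge C^{-1}N^d\,u^c\,N^{-(d-d_+)/2}.$$

Near $\mu^0$, Stirling's formula gives $\mathbb P_\mu(\hat\mu=\nu)\ge C^{-1}N^{-d/2}e^{-CN|\nu-\mu|^2}$. For $\nu\in\mathcal T$, integrate this over a nearby ball of radius $N^{-1/2}$ in each $\mathcal N_h$. Condition 1 gives

$$\mathbb P(\hat\mu=\nu\mid+)\ge C^{-1}N^{-(d+d_+)/2},\qquad
\mathbb P(\hat\mu=\nu\mid-)\ge C^{-1}N^{-(d+d_-)/2}e^{-CNu^2}.$$

By the choice of $u$, the second bound is at least a constant times the first. Hence

$$\sum_{\nu\in\mathcal T}\min_h\mathbb P(H=h,\hat\mu=\nu)\ge C^{-1}u^c .$$

The two lower bounds are polynomial in $N$. So, by Hoeffding's inequality, both posteriors give negligible mass to $|\mu-\nu|>N^{-1/4}$. By compactness, each predictive law of $(X',Y')$ is close to the corresponding convex hull in Condition 2. Both feature marginals are close to the target marginal in $\mu^0$. If the fixed neighbourhood is small enough, the conditionals differ by a constant at some $x$. Then (6) gives $\Delta\ge C^{-1}u^c$. ∎

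### A.8 Proof of Corollary 7

Choose $P^0$ of rank $k\wedge k'$ and $t^0$, both close to uniform, with $q^0=B^0t^0\ne p^0$. Let $\mu^0$ have every labelled table equal to $P^0$ and every unlabelled marginal equal to $q^0$. In both directions, this point comes from an interior parameter near which the map to $\mu$ has constant rank. The ranks are

$$d_\to=k(k'-1)+(S+U)(k-1),\qquad d_\leftarrow=k'(k-1)+S(k'-1)+U\big((k\wedge k')-1\big).$$

Let $\mathcal N_\to$ and $\mathcal N_\leftarrow$ be the local images. Let $\mathcal I$ consist of the nearby points whose labelled tables all equal some $P$ and whose unlabelled marginals have the form $Bt^j$ with $t^j$ near $t^0$. Its dimension is $d_0=kk'-1+U((k\wedge k')-1)$. The constant rank theorem gives Condition 1, and

$$d_\to-d_0=(S-1)(k-1)+U(k-k')_+,\qquad d_\leftarrow-d_0=(S-1)(k'-1).$$

Condition 2 follows from the argument for (7).

For Condition 3, suppose a causal $\mu$ lies within $u$ of $\mathcal M_\leftarrow$. The class-conditional matrices $B^j$ of the labelled domains then agree up to $O(u)$. Since

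$$B^j_{xy}/B^1_{xy}=(p^j_x/p^1_x)(s^1_y/s^j_y),$$

we get $p^j=p^1+O(u)$ for every $j$. Each unlabelled marginal also lies within $O(u)$ of $B^1\mathcal S_{k'}$. By Fubini's theorem, these constraints have prior probability $O(u^{d_\to-d_0})$.

Symmetrically, an anti-causal $\mu$ within $u$ of $\mathcal M_\to$ has $s^j=s^1+O(u)$ for every $j$. This has probability $O(u^{d_\leftarrow-d_0})$.

Finally, $d_\to=d_\leftarrow$ exactly when $k=k'$ or $c=0$. Theorem 6 now gives the claim. ∎

## References

- R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66, 2020.
- Y. Bengio et al. A meta-transfer objective for learning to disentangle causal mechanisms. *ICLR*, 2020.
- L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24, 1996.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.
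- B. S. Clarke and A. R. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 36, 1990.
- A. Dhir, S. Power and M. van der Wilk. Bivariate causal discovery using Bayesian model selection. *ICML*, 2024.
- J. M. Dickey. The weighted likelihood ratio, linear hypotheses on normal location parameters. *Annals of Mathematical Statistics*, 42, 1971.
- Z. Dong, Z. Liu and Y. Mao. On the hardness of unsupervised domain adaptation: optimal learners and information-theoretic perspective. arXiv:2507.06552, 2025.
- S. Garg, Y. Wu, S. Balakrishnan and Z. C. Lipton. A unified view of label shift estimation. *NeurIPS*, 2020.
- J. Ge, S. Tang, J. Fan, C. Ma and C. Jin. Maximum likelihood estimation is all you need for well-specified covariate shift. *ICLR*, 2024.
- B. R. Johnson and D. R. Truax. Asymptotic behavior of Bayes procedures for testing simple hypotheses in multiparameter exponential families. *Annals of Statistics*, 6, 1978.
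- J. Kostin, K. Jalaldoust, E. Bareinboim, S. Kpotufe and F. Yang. How useful is causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680, 2026.
- S. Magliacane et al. Domain adaptation by using causal inference to predict invariant conditional distributions. *NeurIPS*, 2018.
- N. Merhav and M. Feder. Universal prediction. *IEEE Transactions on Information Theory*, 44, 1998.
- H. Rubin and J. Sethuraman. Bayes risk efficiency. *Sankhyā A*, 27, 1965.
- B. Schölkopf, D. Janzing, J. Peters, E. Sgouritsa, K. Zhang and J. Mooij. On causal and anticausal learning. *ICML*, 2012.
- J. Tian and J. Pearl. Causal discovery from changes. *UAI*, 2001.
- C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41, 2013.
- A. F. Vaz, R. Izbicki and R. B. Stern. Quantification under prior probability shift: the ratio estimator and its extensions. *Journal of Machine Learning Research*, 20, 2019.
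- X. Wu, M. Gong, J. H. Manton, U. Aickelin and J. Zhu. On causality in domain adaptation and semi-supervised learning: an information-theoretic analysis for parametric models. *Journal of Machine Learning Research*, 25, 2024.
- Y. Yang. Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika*, 92, 2005.
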